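\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{{\bf 1}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathsf P}
\newcommand{\QT}{\mathcal{QT}}
\newcommand{\EQT}{\mathcal{EQT}}

\title{Weighted quasi-Toeplitz solutions of quadratic matrix equations for noncritical random walks in orthants of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $X=B_{-1}+B_0X+B_1X^2$ associated with a random walk in the orthant $\N^{d+1}$. The walk has bounded jumps, is homogeneous away from the faces, and satisfies a local irreducibility condition. We call it noncritical if the return probabilities of $2^d$ associated walks decay exponentially. For noncritical walks in any dimension, we prove that the minimal nonnegative solution $G$ is diagonally similar to a multilevel quasi-Toeplitz matrix. In the corresponding weighted norm, the Structure-preserving Doubling Algorithm (SDA) converges without breakdown and without an initial approximation, with error $O(\exp(-c2^k/k))$ at step $k$. A weight is needed: already for three queues in series, $G$ can be a discontinuous function of the coefficients in the infinity norm, and no separable algebra contains all the solutions. We also characterize the walks for which an exponential weight gives the usual spectral condition for quadratic convergence. They include all stable open Jackson networks, whereas for some noncritical walks in dimension four no exponential weight makes $G$ quasi-Toeplitz.
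\end{abstract}

\section{Introduction}
A random walk in $\N^{d+1}$, such as a system of $d+1$ queues, can be treated as a quasi-birth-and-death process \cite{lr}. One coordinate, which moves by at most one unit at a time, is the level, and the other $d$ form the phase. The central computational task is to find the minimal nonnegative solution $G$ of
\begin{equation}\label{eq:mateq}
X=B_{-1}+B_0X+B_1X^2,
\end{equation}
whose coefficients are infinite matrices indexed by $\N^d$.

For $d=1$, that is, in the quarter plane, the coefficients lie in the Banach algebra $\QT$ of quasi-Toeplitz matrices. Its elements can be approximated in the infinity norm by finitely many parameters, so that cyclic reduction, Newton's method and fixed point iterations can be applied directly to the infinite equation \cite{bmm18,bmmr18,bmm20}. However, $G$ may fail to lie in $\QT$, because it may contain a limit part $\one v^T$. The larger algebra $\EQT$ of \cite{bmmr20} accommodates such terms. Bini and Meini \cite{bm} pointed out that the Structure-preserving Doubling Algorithm (SDA) cannot converge in this case, since its iterates stay in $\QT$, and they designed a defect-correction version that starts from a matrix with a nonzero limit part.

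All these works concern two queues. To go further, one has to know what replaces the limit part, and whether $G$ still belongs to an algebra in which one can compute. In this paper we give three answers, under assumptions (A1) and (A2) of Section~\ref{sec:walks}: bounded jumps, homogeneity away from the faces, and local irreducibility.

First, enlarging the algebra does not work beyond the quarter plane. In the octant, the probability mass that formed the limit part is carried along a face, over a distance proportional to the initial distance from that face. For an open class of walks this makes $G$ discontinuous in the coefficients, so that no separable algebra with the infinity norm can play the role of $\EQT$ (Theorem~\ref{th:octant}).

Second, and this is our main result, no enlargement is necessary once the norm is weighted. For every noncritical walk, in every dimension, there is a positive diagonal matrix $D$ such that $D^{-1}B_jD$ and $D^{-1}GD$ are multilevel quasi-Toeplitz matrices, and the symbols of the coefficients are unchanged. In the corresponding norm the ordinary SDA converges with error $O(\exp(-c2^k/k))$, and $G$ is Lipschitz continuous in the coefficients (Theorem~\ref{th:main}). The divisor $k$ can be replaced by any sequence tending to infinity, with $D$ depending on the sequence, and in this form the statement characterizes noncritical walks (Theorem~\ref{th:converse}). Noncriticality is the analogue of a nonzero drift; recurrence is not required. A finite version of the algorithm runs without knowledge of $D$.

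Third, we determine when the simplest scalings, the exponential ones, yield the spectral condition $\rho(G)\rho(V)<1$ used in \cite{bm}, where $V$ solves the dual equation. This happens exactly when the origin lies outside a polytope of mean velocities (Theorem~\ref{th:exp}). The condition holds for the test problems of \cite{bm}, for nondegenerate nearest-neighbour walks in the octant, and for stable open Jackson networks. In dimension four we exhibit a noncritical walk for which every exponential scaling fails and the rate of Theorem~\ref{th:main} is optimal (Theorem~\ref{th:four}).

Several ingredients are classical. Induced chains and their mean velocities are due to Malyshev and Menshikov, see \cite{fmm}. Conditions like (A2) are used in \cite{de}, and the link between return probabilities and superharmonic functions is standard \cite{woess}. Exponential scaling is a familiar device for Toeplitz matrices and for quasi-birth-and-death processes, see for instance \cite{ozawa}, and we claim no novelty for the device itself. Subexponential functions of a Lyapunov function appear in the theory of subgeometric ergodicity \cite{dfms}. The new step is to combine one such function for each face of the orthant into a weight that preserves the quasi-Toeplitz structure.

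The paper is organized as follows. Section~\ref{sec:prel} introduces the algebras, the walks and SDA. Section~\ref{sec:octant} treats the infinity norm in the octant. Section~\ref{sec:main} proves the main theorem and its converse. Section~\ref{sec:exp} deals with exponential weights, Section~\ref{sec:app} with applications, and Section~\ref{sec:con} contains the conclusions.

\section{Preliminaries}\label{sec:prel}
We write $\N=\{0,1,\ldots\}$, and $\overline\N=\N\cup\{\infty\}$ for its one-point compactification. The 1-norm of a vector $x$ is $|x|$, and $x\wedge\kappa$ has components $\min(x_i,\kappa)$. The letters $c,C$ denote positive constants that may depend on the walk and on the weight.

\subsection{Multilevel quasi-Toeplitz matrices and weights}
A matrix $A$ indexed by $\N^d$ has \emph{width} $\kappa$ if $A(x,x+h)$ vanishes for $\|h\|_\infty>\kappa$ and depends only on $h$ and $x\wedge\kappa$. Such a matrix is given by at most $(\kappa+1)^d(2\kappa+1)^d$ numbers. Widths add under multiplication, so the matrices of finite width form an algebra $\mathcal T_d$. Its closure in the infinity norm is the algebra $\QT_d$ of \emph{multilevel quasi-Toeplitz matrices}. For $d=1$ this is the algebra $\QT$ of \cite{bm}.

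For a weight $w:\N^d\to(0,\infty)$ put $D_w=\mathrm{diag}(w)$ and
\[
\|A\|_w=\|D_w^{-1}AD_w\|_\infty=\sup_x\sum_y|A(x,y)|\frac{w(y)}{w(x)}.
\]
We call $w$ \emph{admissible} if each function $a_i(x)=\log w(x+e_i)-\log w(x)$ extends to a continuous real function on $\overline\N^d$. Its \emph{slope} is the vector $\alpha$ with components $\alpha_i=a_i(\infty,\ldots,\infty)$. The \emph{exponential} weights $w(x)=e^{\alpha\cdot x}$ are admissible. For admissible $w$, let $\QT_d(w)$ be the closure of $\mathcal T_d$ in $\|\cdot\|_w$.

\begin{lemma}\label{lem:w}
Let $w$ be admissible with slope $\alpha$. Then $A\mapsto D_w^{-1}AD_w$ is an isometric isomorphism of $\QT_d(w)$ onto $\QT_d$. Moreover, $a_i(x)\to\alpha_i$ uniformly as $x_i\to\infty$, and for each $\eta>0$ there is $C_\eta$ such that
\begin{equation}\label{eq:slope}
\Big|\log\frac{w(y)}{w(x)}-\alpha\cdot(y-x)\Big|\le\eta|y-x|+C_\eta,\qquad x,y\in\N^d.
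\end{equation}
\end{lemma}

\begin{proof}
Continuous functions on $\overline\N^d$ are uniform limits of functions of $x\wedge\kappa$. Hence both algebras are closures of the set of banded matrices whose diagonals extend continuously. The similarity maps this set onto itself, which proves the first claim.

The identity $a_i(x+e_j)-a_i(x)=a_j(x+e_i)-a_j(x)$ extends to $\overline\N^d$, and its right-hand side vanishes if $x_i=\infty$. By continuity, $a_i$ is constant on $\{x_i=\infty\}$, and compactness gives the uniform limit. For \eqref{eq:slope}, join $x$ to $y$ by changing one coordinate at a time, monotonically. All but a bounded number of the steps satisfy $|a_i-\alpha_i|\le\eta$.
\end{proof}

In particular, scaling by a weight of slope zero preserves the limits at $(\infty,\ldots,\infty)$ of the diagonals of a matrix, that is, its symbol.

\subsection{Random walks in the orthant}\label{sec:walks}
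The coefficients of \eqref{eq:mateq} define a Markov chain $Z_t=(\ell_t,X_t)$ on $\Z\times\N^d$, which moves from $(\ell,x)$ to $(\ell+j,y)$ with probability $B_j(x,y)$. We call this chain the \emph{walk} and denote its kernel by $\sP$. The level is coordinate $0$. The behaviour of the original process at level zero does not enter \eqref{eq:mateq}. Throughout the paper we assume the following.
\begin{itemize}
\item[(A1)] The matrices $B_j$ are nonnegative, have width $\kappa\ge1$, and their sum is stochastic.
\item[(A2)] There is $t_0$ such that, whenever $|z-z'|=1$, the walk can go from $z$ to $z'$ in at most $t_0$ steps.
\end{itemize}
Let $p$ be the smallest positive entry of the coefficients.

For $S\subseteq\{1,\ldots,d\}$, the \emph{local walk} $\sP_S$ on $\Z\times\N^S$ is obtained by setting $x_i=\infty$ for $i\notin S$ and observing only $z_S=(\ell,(x_i)_{i\in S})$. It again satisfies (A1) and (A2). By irreducibility,
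\[
\rho_S=\limsup_{t\to\infty}\sP_S^t(z,z')^{1/t}
\]
does not depend on $z,z'$. The walk is \emph{noncritical} if $\rho_S<1$ for all $S$, and \emph{critical} otherwise. For $S=\emptyset$, the inequality says that the mean level increment in the interior is nonzero. In general it is equivalent to a drift condition.

\begin{lemma}\label{lem:drift}
One has $\rho_S<1$ if and only if there is a Lipschitz function $L$ on $\Z\times\N^S$, of any sign, such that $\sP_SL\le L-c$ for some $c>0$.
\end{lemma}

\begin{proof}
If $\rho_S<\gamma<1$, the function $u(z)=\sum_t\gamma^{-t}\sP_S^t(z,0)$ is finite and positive, and $\sP_Su\le\gamma u$. By (A2), $u(z)\ge p^{t_0}u(z')$ for $|z-z'|=1$, so $L=\log u$ is Lipschitz. Jensen's inequality gives $\sP_SL\le L+\log\gamma$. Conversely, given $L$, the process $L(Z_t)+ct$ is a supermartingale of the local walk with bounded increments. By Azuma's inequality, the probability that $L(Z_t)=L(Z_0)$ decays exponentially.
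\end{proof}

\subsection{SDA as a sum over paths}
Let $V$ and $R$ be the minimal nonnegative solutions of $X=B_1+B_0X+B_{-1}X^2$ and $X=B_1+XB_0+X^2B_{-1}$, respectively. SDA \cite[Chapter 5]{bim} starts from $E_0=P_0=(I-B_0)^{-1}B_{-1}$, $F_0=Q_0=(I-B_0)^{-1}B_1$ and computes
\begin{equation}\label{eq:sda}
\begin{aligned}
E_{k+1}&=E_k(I-Q_kP_k)^{-1}E_k,& P_{k+1}&=P_k+F_k(I-P_kQ_k)^{-1}P_kE_k,\\
F_{k+1}&=F_k(I-P_kQ_k)^{-1}F_k,& Q_{k+1}&=Q_k+E_k(I-Q_kP_k)^{-1}Q_kF_k.
\end{aligned}
\end{equation}

We also use a finite version, \emph{rounded SDA with parameter $T$}. In it, each inverse $(I-A)^{-1}$ is replaced by $\sum_{j\le T}A^j$, and each iterate is replaced by its largest minorant of width $\kappa T$. This minorant is obtained by discarding the outer diagonals and taking, on each remaining diagonal, the minimum over the rows with the same $x\wedge\kappa T$. The rounded iterates are denoted by $\widehat P_k$, and so on. For a fixed walk, a step costs $T^{O(d)}$ arithmetic operations and comparisons.

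A \emph{word} of length $t$ and height $\ell$ is a sequence $j_1,\ldots,j_t\in\{-1,0,1\}$ with sum $\ell$. A \emph{path sum of height $\ell$} is the sum of the products $B_{j_1}\cdots B_{j_t}$ over a set of distinct words of height $\ell$. Let $\Pi_t^{(\ell)}$ be the sum over all words of length $t$ and height $\ell$, so that $\Pi_t^{(\ell)}(x,y)=\sP^t((0,x),(\ell,y))$.

The matrices $G^n$ and $V^n$ give the phase at the first passage $n$ levels down and up, respectively, and $R$ counts the visits to the next level before returning \cite{lr}. They are therefore path sums of heights $-n$, $n$ and $1$.

\begin{lemma}\label{lem:sda}
Let $w$ be admissible, and assume $\sum_t\|\Pi_t^{(\ell)}\|_w<\infty$ for every $\ell$. Put $\varepsilon(T)=\sum_{t>T}(\|\Pi_t^{(-1)}\|_w+\|\Pi_t^{(1)}\|_w)$. Then $G,V,R\in\QT_d(w)$, SDA can be carried out in $\QT_d(w)$ without breakdown, and
\[
\|G-P_k\|_w+\|V-Q_k\|_w\le\varepsilon(2^{k+1}).
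\]
For rounded SDA, $\|G-\widehat P_k\|_w\le\varepsilon(T)$ whenever $2^{k+1}\ge T$.
\end{lemma}

\begin{proof}
In a path sum of height $\ell$, the words of length $t$ contribute a matrix of width $\kappa t$ that lies between $0$ and $\Pi_t^{(\ell)}$. Thus every path sum belongs to $\QT_d(w)$.

Put $n=2^k$ and consider the strip of levels $1,\ldots,n$. We claim that $P_k$ and $F_k$ are the matrices of first exit at levels $0$ and $n+1$ starting from level $1$, and that $E_k$ and $Q_k$ are those starting from level $n$. With inverses read as Neumann series, this holds for $k=0$. It passes from $k$ to $k+1$ by cutting a path at its crossings between the two halves of the strip. The cuts are determined by the word, so the Neumann series are themselves path sums. They therefore belong to $\QT_d(w)$ and are the required inverses.

A word of $G-P_k$ or $V-Q_k$ has length at least $2n+1$, which gives the first bound. For the second, let $A^{[T]}$ be the part of a path sum $A$ formed by words of length at most $T$. It has width $\kappa T$. By induction, the rounded version of each iterate $A$ lies between $A^{[T]}$ and $A$, since a word of length at most $T$ is cut into at most $T$ words of length at most $T$. For $T\le 2n$ we get $G^{[T]}=P_k^{[T]}\le\widehat P_k\le G$.
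\end{proof}

\section{The infinity norm in the octant}\label{sec:octant}
Let $d=2$ and $\kappa=1$. Denote by $m=(m_0,m_1,m_2)$ the mean increment when $x_1,x_2>0$, and by $b=(b_0,b_1,b_2)$ the mean increment when $x_1=0<x_2$. By (A2), $b_1>0$. Consider the walks such that
\begin{equation}\label{eq:class}
m_0>0>m_1,\qquad m_0b_1-m_1b_0<0.
\end{equation}
Their level rises in the interior and falls along the face $x_1=0$. In the quarter plane, this is the situation that produces a limit part.

Let $\omega>0$ be the probability that the homogeneous walk with the interior steps, started at level $1$, never reaches level $0$. By \eqref{eq:class}, there is a unique vector $(\sigma_0,\sigma,1)$ orthogonal to both $m$ and $b$. We call $\sigma$ the \emph{shear} of the walk.

\begin{theorem}\label{th:octant}
If two walks satisfying \eqref{eq:class} have different shears, their solutions satisfy $\|G-G'\|_\infty\ge\omega$. Consequently, a set of matrices that is separable in the infinity norm contains solutions for at most countably many values of the shear. If $\sigma\ne0$, then $G$ has distance at least $\omega$ from the closed span of the Kronecker products of two $\EQT$ matrices.
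\end{theorem}

\begin{proof}
Start at level $1$ in phase $x=(N,N^3)$, and let $\tau$ be the hitting time of level $0$. The face $x_2=0$ is not reached by time $N^2$. By \eqref{eq:class}, there is $\theta>0$ with $m_0+\theta m_1<0$ and $b_0+\theta b_1<0$. Thus $\ell+\theta x_1$ has uniformly negative drift up to that time, and $\E\min(\tau,N^2)=O(N)$. In particular, $\tau\le N^2$ with probability $1-o(1)$.

The process $(\sigma_0,\sigma,1)\cdot Z_t$, stopped at $\min(\tau,N^2)$, is a martingale with bounded increments, so its variance is $O(N)$. Therefore, with probability $1-o(1)$, the exit phase $y$ satisfies
\begin{equation}\label{eq:shear}
|y_2-N^3-\sigma(N-y_1)|\le N^{2/3}.
\end{equation}
The probability that $\tau\le N^2$ without an earlier visit to $x_1=0$ is at most $1-\omega$. After such a visit, since $m_1<0$, the probability that $x_1$ exceeds $N/2$ by time $N^2$ is $O(N^2e^{-cN})$. Hence the set $Y_N$ of phases satisfying \eqref{eq:shear} and $y_1\le N/2$ has mass at least $\omega-o(1)$ in row $x$ of $G$.

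For the second walk, \eqref{eq:shear} holds with $\sigma'$ in place of $\sigma$, so $Y_N$ has mass $o(1)$ in row $x$ of $G'$. This proves the first claim. Solutions with distinct shears and $\omega>1/j$ are thus $1/j$-separated, which proves the second.

If $\sigma\ne0$, both $y_2$ and $|y_2-N^3|$ tend to infinity uniformly on $Y_N$. The rows of an $\EQT$ matrix are uniformly concentrated near the diagonal and near the first column. So $Y_N$ has mass $o(1)$ in row $x$ of any Kronecker product of two such matrices, and the last claim follows.
\end{proof}

As an example, take three exponential queues in series, with lengths $x_1,\ell,x_2$ in this order, service rates $\mu_1,\mu_0,\mu_2$, and arrival rate $\lambda$. If $\mu_1>\mu_0>\lambda$ and $\mu_2>\lambda$, the system is stable, its uniformization satisfies \eqref{eq:class}, and
\[
\sigma=\frac{\mu_0-\mu_2}{\mu_0-\lambda},\qquad \omega=1-\frac{\mu_0}{\mu_1}.
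\]
An arbitrarily small change of $\mu_2$ changes $G$ by at least $\omega$ in the infinity norm. Moreover, if $\mu_2\ne\mu_0$, defect correction carried out in the tensor product of two copies of $\EQT$ cannot converge to $G$ from any initial approximation.

\section{Solving the equation in a weighted algebra}\label{sec:main}
A \emph{gauge} is a nondecreasing unbounded $C^1$ function $\psi:[0,\infty)\to[1,\infty)$ with $(1+r)\psi'(r)\le1$. An example is $1+\log(1+r)$, and there are gauges of arbitrarily slow growth.

\begin{theorem}\label{th:main}
Let $d\ge1$, let the walk satisfy (A1), (A2) and be noncritical, and let $\psi$ be a gauge. There is an admissible weight $w$ of slope zero with the following properties.
\begin{enumerate}
\item The matrices $G,V,R$ belong to $\QT_d(w)$. In particular, $D_w^{-1}GD_w$ is multilevel quasi-Toeplitz.
\item SDA can be carried out in $\QT_d(w)$ without breakdown, and
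\begin{equation}\label{eq:rate}
\|G-P_k\|_w+\|V-Q_k\|_w\le C\exp\big(-c\,2^k/\psi(2^k)\big).
\end{equation}
\item As $\epsilon\to0$, rounded SDA with a suitable $T=O(\log\epsilon^{-1}\log\log\epsilon^{-1})$ attains $\|G-\widehat P_k\|_w\le\epsilon$ in $\lceil\log_2T\rceil$ steps.
\item If the matrices $B'_j$ satisfy (A1) with the same $\kappa$, and $\delta=\sum_j\|B_j-B_j'\|_\infty$ is small enough, then $\|G-G'\|_w\le C\delta$.
\end{enumerate}
\end{theorem}

By \eqref{eq:slope}, an error $\epsilon$ in this norm gives an error at most $\epsilon e^{C_\eta+\eta|y-x|}$ in the entry $(x,y)$, for every $\eta>0$ and in all rows.

\subsection{Construction of the weight}
The function given by Lemma~\ref{lem:drift} for $S=\{1,\ldots,d\}$ has negative drift everywhere. It does not give an admissible weight, because its increments need not have limits at infinity. We damp it so that its increments tend to zero, and we recover the lost drift from the functions of the smaller sets $S$. Each of these may have the wrong drift near a face that it does not see, but there it is dominated by the function of a larger set.

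\begin{proposition}\label{prop:weight}
Under the assumptions of Theorem~\ref{th:main}, there are constants $a\ge K_2\ge1$ and a function $\Psi$ on $\Z\times\N^d$ such that $w(x)=e^{\Psi(0,x)}$ is admissible with slope zero and, with $\Lambda=a+\psi$ and $z=(\ell,x)$,
\begin{align}
|\Psi(z')-\Psi(z)|&\le K_2/\Lambda(|\ell|)\qquad\text{if }|z'-z|\le1+d\kappa,\label{eq:inc}\\
(\sP e^{\Psi})(z)&\le\Big(1-\frac1{8\Lambda(|\ell|)}\Big)e^{\Psi(z)}.\label{eq:super}
\end{align}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:drift}, for each $S$ choose $L_S$ with $L_S(0)=0$ and $\sP_SL_S\le L_S-2$. Let $K\ge1$ be a common Lipschitz constant. Put
\[
\beta=1+d\kappa,\qquad K_1=K\beta+1,\qquad M=2^{d+2}K_1,\qquad K_2=K_1(1+M)^d,
\]
and $a=\max(K\beta^2,8K_2^2)$. Every step of the walk has length at most $\beta$. Define
\begin{equation}\label{eq:psi}
\Psi_S(z)=\frac{L_S(z_S)}{\Lambda(|z_S|)},\qquad \Psi=\sum_{S\subseteq\{1,\ldots,d\}}M^{|S|}\Psi_S.
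\end{equation}
Fix $z$ and write $\Lambda_S=\Lambda(|z_S|)$, so that $\Lambda_S\ge\Lambda_\emptyset=\Lambda(|\ell|)$.

\emph{Increments.} Let $|z'-z|\le\beta$, $r=|z_S|$ and $r'=|z'_S|$. We have
\[
|\Lambda(r')-\Lambda(r)|\le\frac{\beta}{1+\min(r,r')},\qquad |L_S(z_S')|\le Kr'\le K\beta(1+\min(r,r')).
\]
Consequently
\begin{equation}\label{eq:freeze}
\Big|\Psi_S(z')-\Psi_S(z)-\frac{L_S(z'_S)-L_S(z_S)}{\Lambda_S}\Big|\le\frac{K\beta^2}{a\Lambda_S}\le\frac1{\Lambda_S}.
\end{equation}
Thus $|\Psi_S(z')-\Psi_S(z)|\le K_1/\Lambda_S$, and summing over $S$ gives \eqref{eq:inc}.

\emph{Admissibility.} The difference $\Psi_S(0,x+e_i)-\Psi_S(0,x)$ vanishes if $i\notin S$. Otherwise it depends only on the coordinates in $S$, and by the last bound it tends to zero as their sum tends to infinity. It therefore extends continuously to $\overline\N^d$, with value zero wherever a coordinate in $S$ is infinite. Hence $w$ is admissible with slope zero.

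\emph{Drift.} Let $J=\{i:x_i<\kappa\}$. If $S\supseteq J$, the projection of a step from $z$ has law $\sP_S(z_S,\cdot)$, and \eqref{eq:freeze} gives
\[
(\sP\Psi_S-\Psi_S)(z)\le-1/\Lambda_S.
\]
For any $S$, we have $\Lambda_{S\cup J}\le\Lambda_S+d\kappa\le2\Lambda_S$. If $S\not\supseteq J$, then $S'=S\cup J$ is strictly larger than $S$, so
\[
M^{|S|}(\sP\Psi_S-\Psi_S)(z)\le\frac{2K_1M^{|S'|-1}}{\Lambda_{S'}}=2^{-d-1}\frac{M^{|S'|}}{\Lambda_{S'}}.
\]
Each $S'$ arises from at most $2^d$ sets $S$. Adding all the terms, we obtain
\begin{equation}\label{eq:mean}
(\sP\Psi-\Psi)(z)\le-\frac12\sum_{S'\supseteq J}\frac{M^{|S'|}}{\Lambda_{S'}}\le-\frac1{2\Lambda_J}\le-\frac1{4\Lambda_\emptyset}.
\end{equation}
Finally, $e^y\le1+y+y^2$ for $|y|\le1$, and $K_2^2/\Lambda_\emptyset^2\le1/(8\Lambda_\emptyset)$. So \eqref{eq:inc} and \eqref{eq:mean} imply \eqref{eq:super}.
\end{proof}

\subsection{Convergence of SDA}
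\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $w$ from Proposition~\ref{prop:weight} and put $\varphi(t)=t/\Lambda(t)$. A walk started at level $0$ has $|\ell|\le t$ up to time $t$. Iterating \eqref{eq:super} gives
\[
\E_{(0,x)}e^{\Psi(Z_t)}\le w(x)e^{-\varphi(t)/8}.
\]
By \eqref{eq:inc}, $w(y)\le e^{|\ell|}e^{\Psi(\ell,y)}$. Therefore
\[
\|\Pi_t^{(\ell)}\|_w\le e^{|\ell|-\varphi(t)/8}.
\]
The function $\varphi$ is increasing, and $\varphi(t)\ge ct/\log(2+t)$. Hence Lemma~\ref{lem:sda} applies, with $\varepsilon(T)\le Ce^{-\varphi(T)/16}$. Since $\Lambda\le(a+1)\psi$, this proves parts 1, 2 and 3.

For part 4, let $\delta\le1/(16K_2)$. By \eqref{eq:inc}, replacing $\sP$ by the perturbed kernel $\sP'$ changes the left-hand side of \eqref{eq:mean} by at most $1/(16\Lambda_\emptyset)$. Thus $\sP'$ satisfies \eqref{eq:super} with $16$ in place of $8$. Also $|\sP-\sP'|e^\Psi\le e\delta e^\Psi$. For each word of $G$, write the difference of the two matrix products as a telescoping sum, with one factor $B_j-B'_j$ in each term. Taking absolute values and summing over all words of height $-1$ gives
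\[
\|G-G'\|_w\le e^2\delta\sum_{t\ge1}t\exp\Big(-\frac{t-1}{16\Lambda(t)}\Big)\le C\delta.\qedhere
\]
\end{proof}

\subsection{The critical case}
\begin{theorem}\label{th:converse}
If the walk is critical, there is a gauge $\psi$ such that \eqref{eq:rate} fails for every admissible weight of slope zero and all constants $c,C>0$.
\end{theorem}

\begin{proof}
Consider a local walk with $\rho_S=1$. For $n\in\Z$, let $f(n)$ be its probability of ever reaching $(n,0)$ from $(0,0)$. The sequences $f(n)$ and $f(-n)$, $n\ge1$, are supermultiplicative. So the limits $s_\pm=-\lim_n n^{-1}\log f(\pm n)\ge0$ exist, and $f(\pm n)\le e^{-s_\pm n}$.

We claim that $s_+=s_-=0$. Otherwise the local walk is transient. Let $\Gamma$ be its Green function, and choose $s\ne0$ in $(-s_-,s_+)$. The function
\[
u(z)=\sum_{n\in\Z}\Gamma(z,(n,0))e^{sn}
\]
is positive, satisfies $\sP_Su\le u$, and is finite at the origin, hence everywhere. Moreover $u(z+e_0)=e^su(z)$. The kernel $\widetilde\sP=((I+\sP_S)/2)^{t_0}$ moves from $z$ to each of $z$ and $z+e_0$ with probability at least $q=(p/2)^{t_0}$. Bounding the variance of $\sqrt u$ from below, we find
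\[
(\widetilde\sP\sqrt u)^2\le\widetilde\sP u-q^2(e^{s/2}-1)^2u\le(1-c)u.
\]
So $\widetilde\sP^t(0,0)$ decays exponentially. By the central terms of the binomial expansion, so does $\sP_S^t(0,0)$. This contradicts $\rho_S=1$ and proves the claim.

By irreducibility, there are phases $x^0,y^0\in\N^S$ and paths from $(1,x^0)$ to $(t_0+1,0)$, and from there to $(0,y^0)$, which stay at positive levels before the final state. Let $\epsilon_k$ be the entry $(x^0,y^0)$ of $G-P_k$ for the local walk.

Given $\eta>0$, the claim provides $n_0$ and two finite families of first passage paths from $(0,0)$ to $(\pm n_0,0)$, each of total probability at least $e^{-\eta n_0}$. By (A2), we can move between $(t_0+1,0)$ and any higher state $(n_1,0)$ without meeting level $0$. Fix $n_1$ larger than the lengths of all paths in the two families. Starting from $(n_1,0)$, concatenate $\lceil2^k/n_0\rceil$ translated paths of the first family, followed by as many of the second. This gives $\epsilon_k\ge c_\eta e^{-2\eta2^k}$. Thus $\epsilon_k=e^{-o(2^k)}$.

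Now let $w$ have slope zero. Start the original walk with the coordinates in $S$ equal to $x^0$ and the others equal to $N$. Fix a finite sequence of steps ending with the coordinates in $S$ equal to $y^0$. By Lemma~\ref{lem:w}, as $N\to\infty$ the ratio of the final to the initial weight tends to a constant $c_w>0$ independent of the sequence. Fatou's lemma gives $\|G-P_k\|_w\ge c_w\epsilon_k$. It remains to choose a gauge with $\psi(2^k)=o(2^k/\log\epsilon_k^{-1})$.
\end{proof}

\section{Exponential weights}\label{sec:exp}
An exponential scaling preserves finite width, so it amounts to changing finitely many numbers in the coefficients. We now determine when it is sufficient for the classical convergence theory of SDA.

\subsection{The velocity polytope}
Let $m(x)\in\mathbb R^{d+1}$ be the mean increment of the walk in phase $x$. It extends continuously to $\overline\N^d$, and the phase process extends to a Feller chain on this compact space. Call $S$ \emph{ergodic} if the phase process of $\sP_S$ has an invariant probability $\pi_S$; the empty set is ergodic. We view $\pi_S$ as a measure on $\overline\N^d$, with the coordinates outside $S$ infinite. The invariant probabilities of the extended chain are the convex combinations of the $\pi_S$. Put
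\[
v_S=\int m\,d\pi_S,\qquad \mathcal C=\mathrm{conv}\{v_S: S\text{ ergodic}\}.
\]
By stationarity, the components of $v_S$ indexed by $S$ vanish.

\begin{theorem}\label{th:exp}
The following are equivalent, with spectral radii taken in $\QT_d(w)$.
\begin{itemize}
\item[(a)] $0\notin\mathcal C$.
\item[(b)] For some exponential weight $w$, one has $G,V\in\QT_d(w)$ and $\rho(G)\rho(V)<1$.
\item[(c)] The same holds for some admissible weight.
\end{itemize}
In this case the exponential weight can be chosen so that SDA has no breakdown in $\QT_d(w)$ and $\|G-P_k\|_w\le C\gamma^{2^k}$ for some $\gamma<1$.
\end{theorem}

\begin{proof}
Assume (a), and choose $\theta$ with $\theta\cdot v\le-2$ on $\mathcal C$. There is $T\ge1$ such that $\E_z\,\theta\cdot(Z_T-Z_0)\le-T$ for all $z$. Indeed, otherwise a weak limit of averaged occupation measures of the phase would be an invariant probability $\pi$ with $\theta\cdot\int m\,d\pi\ge-1$.

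Put $(s,\alpha)=\eta\theta$ with $\eta>0$ small. Since the jumps are bounded, we have $\E_ze^{\eta\theta\cdot(Z_T-Z_0)}\le1-\eta T/2$ for all $z$. For $w(x)=e^{\alpha\cdot x}$, the Markov property then gives
\begin{equation}\label{eq:geo}
\|\Pi_t^{(\ell)}\|_w\le Ce^{-s\ell}\gamma^t,\qquad\gamma<1.
\end{equation}
Lemma~\ref{lem:sda} applies. The words of $G^n$ and $V^n$ have length at least $n$, so $\rho(G)\le e^s\gamma$ and $\rho(V)\le e^{-s}\gamma$. This proves (b) and the last assertion. Clearly (b) implies (c).

Assume (c), and fix $n$ with $\|G^nV^n\|_w<1$. Let $N_n(x,y)$ be the expected number of visits to $(0,y)$, starting from $(0,x)$, before the hitting time $\tau$ of level $-n$. From any state at level $0$, level $-n$ is reached within $nt_0$ steps with probability at least $p^{nt_0}$, and meanwhile $w$ changes by a bounded factor. Hence
\[
(N_nw)(x)\le C\sum_t\E[w(X_\tau);\,t<\tau\le t+nt_0]\le Cnt_0(G^nw)(x).
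\]
It follows that $H=\sum_t\Pi_t^{(0)}=\sum_j(G^nV^n)^jN_n$ has finite norm.

Choose $s$ with $\rho(G)<e^s$ and $\rho(V)<e^{-s}$, and put $B(s)=\sum_je^{sj}B_j$. Then
\[
\sum_{t\ge0}B(s)^t=\Big(I+\sum_{j\ge1}e^{-sj}G^j+\sum_{j\ge1}e^{sj}V^j\Big)H
\]
has finite norm. The vector $u=\sum_tB(s)^tw$ satisfies $w\le u\le Cw$ and $B(s)u=u-w$. Therefore $B(s)^tw\le C\gamma^tw$ for some $\gamma<1$. If $\alpha$ is the slope of $w$, Jensen's inequality and \eqref{eq:slope} give
\[
\sum_{j<t}\E_x\,(s,\alpha)\cdot m(X_j)\le t\log\gamma+o(t),
\]
uniformly on $\N^d$, and by continuity on $\overline\N^d$. Integrating with respect to $\pi_S$ yields $(s,\alpha)\cdot v_S\le\log\gamma<0$ for every ergodic $S$. This proves (a).
\end{proof}

By \eqref{eq:geo}, condition (a) implies exponential decay of the return probabilities. Thus a walk is noncritical whenever each of its local walks satisfies (a).

\subsection{An obstruction in dimension four}
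\begin{theorem}\label{th:four}
There is a noncritical walk with $d=3$, $\kappa=1$ and stochastic $G$ such that:
\begin{enumerate}
\item $\|G\|_w=\infty$ for every admissible weight of nonzero slope;
\item $\|G-P_k\|_w\ge e^{-o(2^k)}$ for every admissible weight of slope zero;
\item $G\notin\QT_3(w)$ for every exponential weight, including $w=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=1/50$. When the set of vanishing phase coordinates is $J$, the mean increment will be $\delta m_J$, where
\[
\begin{array}{lll}
m_\emptyset=(1,-2,-2,-2),& m_{1}=(-1,1,-2,3),& m_{2}=(-1,-2,1,3),\\
m_{3}=(-1,7,7,1),& m_{12}=(-1,1,1,-1),&
\end{array}
\]
and $m_J=(-1,1,1,1)$ for the other sets $J$. For $i\in\{0,\ldots,3\}\setminus J$, the steps $\pm e_i$ have probabilities $1/10\pm\delta(m_J)_i/2$. For $i\in J$, the step $e_i$ has probability $\delta$. With the remaining probability the walk stays where it is. Conditions (A1) and (A2) hold.

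The function $-\ell$ has negative drift under $\sP_\emptyset$. For $S\ne\emptyset$, the function
\[
L_S=\ell+\tfrac34\min_{i\in S}x_i
\]
has drift at most $-\delta/4$ under $\sP_S$, as one sees by following a coordinate that attains the minimum. So the walk is noncritical by Lemma~\ref{lem:drift}. From a positive level, the hitting time $\tau$ of level $0$ has mean at most $4L_S/\delta$. In particular, $G$ is stochastic.

\emph{Part 1.} Let $S$ be one of $\{1\},\{2\},\{3\},\{1,2\}$. Start at level $n=\lceil\sqrt N\rceil$, with $x_i=N$ for $i\in S$. Take the other coordinates infinite, but record their displacements. Let $Y$ be the displacement of the phase at time $\tau$, so that $|Y|\le\tau$ and $\E\tau=O(N)$. Let $NT_J/\delta$ be the expected time spent with vanishing set $J$ before $\tau$. Pass to a subsequence along which the $T_J$ converge, and keep the same symbols for the limits.

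By optional stopping, the mean displacement of the walk, divided by $N$, tends to $\sum_JT_Jm_J$. Its level component is zero, so $T_\emptyset=\sum_{J\ne\emptyset}T_J$. By the law of large numbers for the interior walk, $T_\emptyset\ge1/2$. Hence $\E Y/N\to\sum_{J\ne\emptyset}T_J\Delta_J$, where $\Delta_J$ is the phase part of $m_\emptyset+m_J$:
\[
\Delta_1=(-1,-4,1),\quad\Delta_2=(-4,-1,1),\quad\Delta_3=(5,5,-1),
\]
\[
\Delta_{12}=(-1,-1,-3)=-\tfrac{16}5\Delta_1-\tfrac{16}5\Delta_2-\tfrac{17}5\Delta_3.
\]

For $S=\{i\}$, the limit is a positive multiple of $\Delta_i$. For $S=\{1,2\}$, the final value of $x_1+x_2$ is nonnegative, so $5(T_1+T_2)+2T_{12}\le2$. Together with $T_1+T_2+T_{12}\ge1/2$, this gives $T_{12}\ge1/6$ and $T_1+T_2\le1/3$. The limit is then a combination of $\Delta_1,\Delta_2,\Delta_3$ with three strictly negative coefficients.

These three vectors are linearly independent. So, for any $\alpha\ne0$, one of the four choices of $S$ gives $\alpha\cdot\E Y\ge cN$ along the subsequence. Let $w$ have slope $\alpha$. Letting the coordinates outside $S$ tend to infinity, and using \eqref{eq:slope} with small $\eta$, Fatou's lemma and Jensen's inequality, we get
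\[
\|G^n\|_w\ge\exp(\alpha\cdot\E Y-\eta\E\tau-C_\eta)\ge e^{cN/2}
\]
for large $N$ in the subsequence. Since $n=\lceil\sqrt N\rceil$, this forces $\|G\|_w=\infty$.

\emph{Parts 2 and 3.} Start at level $1$ in phase $(N,N,N)$, with $N=2^{k+2}$. By the law of large numbers, the walk exceeds level $2^k$ before $\tau$ with probability bounded away from zero. By Markov's inequality, this remains true if we also require $\tau\le CN$ for a large $C$. These paths contribute to $G-P_k$. For a weight of slope zero, \eqref{eq:slope} shows that $w$ changes along them by a factor $e^{o(N)}$. This proves part 2.

On the same event $\tau\ge2^k$. By Azuma's inequality, with probability $1-o(1)$ the function $L_{\{1,2,3\}}$ has decreased by at least $\delta t/8$ at every time $t\ge2^k$. Thus row $(N,N,N)$ of $G$ has mass bounded away from zero at distance at least $cN$ from the diagonal. So $G$ is not a limit of banded matrices in the infinity norm. Together with part 1, this proves part 3.
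\end{proof}

For this walk, the weight of Theorem~\ref{th:main} is given explicitly by \eqref{eq:psi}, with suitable multiples of the functions $-\ell$ and $L_S$ above.

\section{Applications to queueing models}\label{sec:app}
\subsection{The quarter plane and the octant}
\begin{proposition}
Let $\kappa=1$.
\begin{enumerate}
\item For $d=1$, one has $0\notin\mathcal C$ if and only if $v_S\ne0$ for each ergodic $S$.
\item For $d=2$, assume that for each ergodic $S$ all the components of $v_S$ outside $S$, including the level, are nonzero. If $\{1\}$ and $\{2\}$ are both ergodic, assume also that $v_\emptyset,v_{\{1\}},v_{\{2\}}$ are linearly independent. Then $0\notin\mathcal C$ and the walk is noncritical.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $\{i\}$ is ergodic exactly when $(v_\emptyset)_i<0$, and then $(v_{\{i\}})_i=0$. This proves part 1.

For part 2, suppose that a convex combination $\sum_St_Sv_S$ vanishes. If $t_\emptyset=0$, the two phase components force $t_{\{1\}}=t_{\{2\}}=0$. Then $v_{\{1,2\}}=0$, which is excluded. If $t_\emptyset>0$, they force $t_{\{1\}},t_{\{2\}}>0$. Then both phase components of $v_\emptyset$ are negative, so $(v_{\{1\}})_2$ and $(v_{\{2\}})_1$ are positive. A walk in the quarter plane with negative interior drifts and an outward mean velocity along an axis is transient \cite[Section 3.3]{fmm}. Thus $\{1,2\}$ is not ergodic, and the combination contradicts linear independence.

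Hence $0\notin\mathcal C$. The other local walks satisfy (a) by the assumption on the level components and by part 1, so the walk is noncritical.
\end{proof}

The three test problems of \cite{bm} have solutions in $\EQT\setminus\QT$. Their mean increments are listed below, with a vector $\theta$ whose scalar product with both is negative.
\[
\begin{array}{c|ccc}
\text{Test}&\text{interior}&\text{boundary}&\theta\\ \hline
1&(1,-2)/9&(-5,5)/9&(3,2)\\
2&(1,-7)/16&(-8,8)/16&(3,2)\\
3&(4,-4)/968&(-363,242)/968&(4,5)
\end{array}
\]
By the proof of Theorem~\ref{th:exp}, after scaling by $\mathrm{diag}(1,e^\alpha,e^{2\alpha},\ldots)$ with a small $\alpha>0$, the three solutions lie in $\QT$ and the ordinary SDA converges to them quadratically.

\subsection{Jackson networks}
Consider an open Jackson network with nodes $0,\ldots,d$, arrival rates $\lambda_i$, service rates $\mu_i>0$ and routing probabilities $p_{ij}$. Assume that customers can reach every node and eventually leave, so that (A2) holds. Normalize the rates so that $\sum_i(\lambda_i+\mu_i)=1$, and take the uniformized chain with queue $0$ as the level. Here the weight is explicit; it is related to the Lyapunov functions of \cite{it}.

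Let $q_0=1$, and let $q_i$ be the probability that a customer at node $i\ge1$ will visit node $0$. Put
\[
\lambda=\sum_i\lambda_iq_i,\qquad \mu=\mu_0\Big(1-\sum_jp_{0j}q_j\Big),\qquad \xi=\sqrt{\mu/\lambda}.
\]
The ratio $\lambda/\mu$ is the traffic intensity of node $0$, which is less than one if the network is stable.

\begin{proposition}
Assume $\lambda\ne\mu$, and let $w(x)=\prod_{i=1}^d(1+q_i(\xi-1))^{x_i}$. Then $G,V,R\in\QT_d(w)$, SDA has no breakdown, and
\[
\|G-P_k\|_w\le\xi\gamma^{2^{k+1}},\qquad\gamma=1-(\sqrt\mu-\sqrt\lambda)^2.
\]
\end{proposition}

\begin{proof}
Let $u(\ell,x)=\xi^\ell w(x)$. Since $q_i=\sum_jp_{ij}q_j$ for $i\ge1$, a service at such a node leaves the mean of $u$ unchanged. Arrivals and services at node $0$ give
\[
\sP u=\big(1+\lambda(\xi-1)+\mu(\xi^{-1}-1)\big)u=\gamma u.
\]
Hence $\|\Pi_t^{(\ell)}\|_w\le\xi^{-\ell}\gamma^t$, and Lemma~\ref{lem:sda} applies. Optional stopping at the hitting time $\tau$ of level $0$ gives
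\[
\E_{(1,x)}[\gamma^{-\tau}w(X_\tau);\,\tau<\infty]\le\xi w(x),
\]
and $\tau>2^{k+1}$ on the paths of $G-P_k$.
\end{proof}

\section{Conclusions}\label{sec:con}
In the infinity norm, the treatment of the limit part by a larger algebra and an initial approximation does not extend from the quarter plane to the octant. A diagonal scaling removes the difficulty for every noncritical walk satisfying (A1) and (A2), in any dimension. The scaled solution is multilevel quasi-Toeplitz, and the ordinary SDA converges to it at a rate arbitrarily close to doubly exponential. An exponential scaling gives $\rho(G)\rho(V)<1$ exactly when the velocity polytope avoids the origin.

The constants in Theorem~\ref{th:main} depend on the walk and have not been optimized, and no numerical experiments are reported. We have not determined whether noncritical walks are dense for $d\ge3$, nor which critical walks have a solution in some $\QT_d(w)$.

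\end{document}
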